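\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathds{1}}
\newcommand{\Ex}{\mathds{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hh}{H_{\mathrm{h}}}
\newcommand{\Dh}{D_{\mathrm{h}}}
\newcommand{\ldiv}{\ell_{\mathrm{div}}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[One-shot bounds for quantum information decoupling]{A Short Proof of the One-Shot Bounds for Quantum Information Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
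Alice applies a random unitary to her part of a finite-dimensional state and discards a subsystem. What remains should be maximally mixed and independent of the environment, up to $\eps$ in trace distance. Shen, Gao, and Cheng bounded the largest remainder dimension from both sides by the conditional hypothesis-testing entropy. We give a short, elementary proof of their theorem, after correcting a misprinted parameter range and padding Alice's space when the remainder dimension does not divide its dimension. Each direction converts one binary test into another. Achievability adapts an argument of Wilde for convex splitting and needs only Schur's lemma and the Cauchy--Schwarz inequality. The converse needs only the fact that matrix inversion reverses order. The proof also removes the spectral factor from the original bounds, and its converse holds for each individual unitary.
\end{abstract}

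\maketitle

\section{Introduction}\label{sec:intro}

Decoupling removes the correlations between a quantum system $A$ and its environment $E$ by acting on $A$ alone. It is the step behind state merging and many other quantum coding theorems \cite{HOW07,DBWR14}.

In the standard protocol, Alice's space factors as $A=A_1C$. She applies a Haar-random unitary $U$ to her part of $\rho_{AE}$ and discards $A_1$. With $k=|C|$ and $\omega_C=\one_C/k$, the error for a given $U$ and the average error are
\begin{equation}\label{eq:error}
\Delta_k(U):=\frac12\left\|\Tr_{A_1}[U\rho_{AE}U^\dagger]-\omega_C\otimes\rho_E\right\|_1,
\qquad \Delta_k:=\Ex_U\,\Delta_k(U).
\end{equation}
If $k\le|A|$ does not divide $|A|$, we first \emph{pad} $A$: we regard it as a subspace of $A_1C$ with $|A_1|=\lceil |A|/k\rceil$, and draw $U$ on $A_1C$. The \emph{maximal remainder dimension} is
\begin{equation}\label{eq:ell}
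\ell^\eps(A|E)_\rho:=\max\{k\in\{1,\dots,|A|\}:\Delta_k\le\eps\}.
\end{equation}
We write $\ldiv^\eps(A|E)_\rho$ for the same maximum over the divisors of $|A|$, for which there is no padding. Both maxima exist because $\Delta_1=0$.

Shen, Gao, and Cheng \cite[Theorem~11]{SGC24} showed that, up to additive logarithmic terms,
\[
\log\ell^\eps(A|E)_\rho\approx\frac12\left(\log|A|+\Hh^{1-\eps\pm\delta}(A|E)_\rho\right),
\]
where $\Hh$ is the conditional hypothesis-testing entropy and $\delta$ is a small slack. This determines the second-order rate of decoupling in trace distance.

Our proof starts from the fact that both the trace distance and $\Hh$ are optimizations over tests. The former concerns tests on the output $CE$, and the latter tests on the input $AE$. It therefore suffices to convert tests of each kind into tests of the other. For achievability, we average the optimal output tests over $U$ and truncate the result. For the converse, we take the partial trace $S$ of an input test, suitably scaled, and use $S(S+\eta)^{-1}$ as an output test. The state $\rho_{AE}$ is never modified, and no intermediate entropy appears.

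Section~\ref{sec:notation} fixes notation and lists the textbook facts that we use. Section~\ref{sec:main} states the bounds and derives the theorem of \cite{SGC24} from them. Sections~\ref{sec:ach} and~\ref{sec:conv} contain the two proofs, and Section~\ref{sec:concl} concludes.

\subsection{Comparison with existing results}

The achievability proof in \cite{SGC24} pinches the state, splits it into three terms, and treats singular states by approximation. It then passes from the information spectrum divergence to $\Hh$ through the relations of \cite{TH13}. Regula and Tomamichel \cite[Theorem~17]{RT26} avoid pinching by using a measured smooth collision divergence. To reach $\Hh$, their route uses a variational formula for that divergence in terms of Hermitian smoothing and the Bures norm, together with inequalities between smooth divergences \cite[Theorem~2, Lemmas~9 and~10]{RT26}. Shteyner, Gangwar, and Gour \cite{SGG26} extend this approach to general channels. Section~\ref{sec:ach} needs none of these tools. We claim no quantitative gain over the achievability bounds of \cite{RT26,SGG26}.

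The work closest to Section~\ref{sec:ach} is Wilde's treatment of convex splitting \cite[Section~3]{Wil26}. He turns the optimal measurement into an observable $Z$ with small second moment and then uses the positive part of $Z-\delta$ as a test. That strategy is his. We carry it over to decoupling, where Schur's lemma takes the place of his cancellation between positions. Tests with a second-moment constraint also underlie the analysis of privacy amplification by Regula and Cheng \cite{RC26}.

Our main simplification is in the converse. The proof in \cite{SGC24} combines a pretty-good measurement, joint convexity of the collision divergence, a Haar integral, an inequality of Beigi and Gohari \cite{BG14}, and the information spectrum relations. The strong converse of Cheng, Dupuis, and Gao \cite{CDG24} also uses the pretty-good measurement method. Both concern the Haar average. Section~\ref{sec:conv} replaces these steps by one chain of operator inequalities, valid for every $U$. Its starting point, inequality \eqref{eq:dom}, is standard; in \cite{SGC24} it is applied to the state, whereas we apply it to the test. For privacy amplification, a second-order-tight converse for all hash functions is given in \cite[Proposition~21]{RT26}.

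\section{Notation and Information-Theoretic Quantities}\label{sec:notation}

All spaces are finite-dimensional and logarithms are natural. We write $\omega_X=\one_X/|X|$, $\langle X,Y\rangle=\Tr[X^\dagger Y]$, and $\|X\|_2^2=\langle X,X\rangle$. The operator norm is $\|\cdot\|_\infty$, and $X_+$ is the positive part of a Hermitian $X$. A \emph{test} is an operator $T$ with $0\le T\le\one$.

Given a density operator $\rho=\rho_{AE}$, put $\tau:=\one_A\otimes\rho_E$. For $0<p<1$, let
\begin{equation}\label{eq:b}
b(p):=\min\{\Tr[\tau T]: T\text{ is a test},\ \Tr[\rho T]\ge p\}.
\end{equation}
The \emph{conditional hypothesis-testing entropy} \cite{TH13} is defined by
\[
\Hh^{1-p}(A|E)_\rho=-\Dh^{1-p}(\rho\|\tau):=\log b(p).
\]
The test $p\one$ shows that $b(p)\le p|A|$. Padding $A$ does not change $b(p)$. Indeed, extending a test by zero preserves both traces in \eqref{eq:b}, while compressing a test to the original space preserves $\Tr[\rho T]$ and cannot increase $\Tr[\tau T]$.

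The one-shot proofs use the following textbook facts; see \cite{Wat18} for (i) and (iii), \cite{Bha97} for (ii), and \cite{FH91} for (iv).
\begin{enumerate}
\item[(i)] If $\rho,\sigma$ are density operators and $P$ is a test, then $\Tr[(\rho-\sigma)P]\le\frac12\|\rho-\sigma\|_1$.
\item[(ii)] If $0<X\le Y$, then $Y^{-1}\le X^{-1}$.
\item[(iii)] The $m^2$ Weyl unitaries $G_1=\one,G_2,\dots,G_{m^2}$ on $\mathds{C}^m$ satisfy $\sum_jG_jXG_j^\dagger=m\Tr[X]\,\one$.
\item[(iv)] For $|A|\ge2$, unitary conjugation acts irreducibly on the traceless operators on $A$. By Schur's lemma, a linear map of this space that commutes with all such conjugations is a scalar.
\end{enumerate}

For the asymptotic consequences only, we need
\[
H(A|E)_\rho:=-\Tr[\rho(\log\rho-\log\tau)],\qquad
V(A|E)_\rho:=\Tr[\rho(\log\rho-\log\tau)^2]-H(A|E)_\rho^2,
\]
and the known expansions of $\Dh$, which we restate for $\Hh$. Here $\Phi$ is the standard normal distribution function, and a positive sequence $(a_n)$ is \emph{moderate} if $a_n\to0$ and $na_n^2\to\infty$.

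\begin{lemm}[\cite{TH13,Li14} and {\cite[Theorem~1]{CTT17}}]\label{lem:exp}
Let $H=H(A|E)_\rho$ and $V=V(A|E)_\rho>0$. If $p\in(0,1)$ and $p_n=p+O(n^{-1/2})$, then
\[
\Hh^{1-p_n}(A^n|E^n)_{\rho^{\otimes n}}=nH+\sqrt{nV}\,\Phi^{-1}(p)+O(\log n).
\]
If $(a_n)$ is moderate and $\eps_n=\mathrm{e}^{-na_n^2}$, then
\[
\tfrac1n\Hh^{1-\eps_n}(A^n|E^n)_{\rho^{\otimes n}}=H-\sqrt{2V}a_n+o(a_n),\qquad
\tfrac1n\Hh^{\eps_n}(A^n|E^n)_{\rho^{\otimes n}}=H+\sqrt{2V}a_n+o(a_n).
\]
\end{lemm}

\section{Quantum Decoupling}\label{sec:main}

\begin{theo}\label{thm:main}
Let $\rho_{AE}$ be a density operator on a finite-dimensional space, let $0<\eps<1$, and let $\ell^\eps$ be as in \eqref{eq:ell}. Then
\begin{align}
\log\ell^\eps(A|E)_\rho&\ge\frac12\left(\log|A|+\Hh^{1-\eps+\delta}(A|E)_\rho+\log(4\delta)\right)
&&\text{for }0<\delta<\eps,\label{eq:lower}\\
\log\ell^\eps(A|E)_\rho&\le\frac12\left(\log|A|+\Hh^{1-\eps-\delta}(A|E)_\rho+\log\frac{8\eps+4\delta}{\delta^2}\right)
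&&\text{for }0<\delta<1-\eps.\label{eq:upper}
\end{align}
The bound \eqref{eq:upper} remains true if $\Delta_k$ is replaced by $\min_U\Delta_k(U)$ in \eqref{eq:ell}.

Without padding, $\ldiv^\eps$ satisfies \eqref{eq:upper}. It satisfies \eqref{eq:lower} with $\log(q/2)$ subtracted from the right-hand side, whenever $q\ge2$ and no prime factor of $|A|$ exceeds $q$.
\end{theo}

We prove \eqref{eq:lower} in Section~\ref{sec:ach} and \eqref{eq:upper} in Section~\ref{sec:conv}. They imply the original theorem with its constants.

\begin{coro}[{\cite[Theorem~11]{SGC24}}; see Remark~\ref{rem:reading}]\label{cor:sgc}
Let $0<\eps<1$ and $0<c^{-1}<\delta<\min\{\frac\eps3,\frac{1-\eps}2\}$, and let $\nu$ be the number of distinct eigenvalues of $\rho_E$. Then
\begin{align*}
\frac12\left(\log|A|+\Hh^{1-\eps+3\delta}(A|E)_\rho\right)-\log\frac{\nu}{\delta^2}
&\le\log\ell^\eps(A|E)_\rho\\
&\le\frac12\left(\log|A|+\Hh^{1-\eps-2\delta}(A|E)_\rho+\log\frac{(1+c)(\eps+c^{-1})}{\delta(\delta-c^{-1})}\right).
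\end{align*}
The same holds for $\ldiv^\eps$ when $|A|$ is a power of two.
\end{coro}

\begin{proof}
Apply \eqref{eq:lower} with $3\delta$ and note that $12\delta\ge\delta^4/\nu^2$. Apply \eqref{eq:upper} with $2\delta$. Since $\eps+\delta<1$ and $c\eps>\eps/\delta>3$, the resulting constant satisfies
\[
\frac{2(\eps+\delta)}{\delta^2}\le\frac{c\,\eps}{\delta^2}\le\frac{(1+c)(\eps+c^{-1})}{\delta(\delta-c^{-1})}.
\]
For $\ldiv^\eps$, take $q=2$.
\end{proof}

\begin{remark}\label{rem:reading}
The statement printed in \cite{SGC24} needs two adjustments. First, it has the range $0<c<\delta$, in which the last logarithm has a negative argument. The proof there requires $c^{-1}<\delta$, as above.

Second, that proof allows any integer as $|C|$, although $A=A_1C$ makes $|C|$ a divisor of $|A|$. Some convention such as padding is necessary. If $|A|$ is a large prime, $E$ is trivial, and $\rho_A$ is pure, then $\ldiv^\eps=1$ and $b(p)=p$, while the claimed lower bound grows like $\frac12\log|A|$. Theorem~\ref{thm:main} therefore treats both conventions.
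\end{remark}

The asymptotic results of \cite{SGC24} follow as they do there.

\begin{prop}[Second-order and moderate deviation rates]\label{prop:asym}
Suppose $V=V(A|E)_\rho>0$, and put $R=\frac12(\log|A|+H(A|E)_\rho)$. For $\eps\in(0,1)$,
\[
\log\ell^\eps(A^n|E^n)_{\rho^{\otimes n}}=nR+\tfrac12\sqrt{nV}\,\Phi^{-1}(\eps)+O(\log n).
\]
If $(a_n)$ is moderate and $\eps_n=\mathrm{e}^{-na_n^2}$, then
\begin{align*}
\tfrac1n\log\ell^{\eps_n}(A^n|E^n)_{\rho^{\otimes n}}&=R-\sqrt{V/2}\,a_n+o(a_n),\\
\tfrac1n\log\ell^{1-\eps_n}(A^n|E^n)_{\rho^{\otimes n}}&=R+\sqrt{V/2}\,a_n+o(a_n).
\end{align*}
These expansions also hold for $\ldiv$, and when Alice uses the best unitary instead of a random one.
\end{prop}

\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:exp}, taking $\delta=n^{-1/2}$ in the first case and $\delta=\eps_n/2$ in the second. In the second case $\log(1/\delta)=o(na_n)$, and multiplying $\eps_n$ by a constant changes $a_n$ by $o(a_n)$. For $\ldiv$, take $q=|A|$, which does not depend on $n$. The best unitary does at least as well as the average and still obeys \eqref{eq:upper}.
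\end{proof}

\section{Proof of Achievability Bound}\label{sec:ach}

A large decoupling error produces a good test on the input.

\begin{lemm}\label{lem:ach}
Let $A=A_1C$ with $|A_1|=m$ and $|C|=k$. For every $\delta>0$ there is a test $T$ on $AE$ with
\[
\Tr[\rho T]\ge\Delta_k-\delta
\qquad\text{and}\qquad
\Tr[\tau T]\le\frac{k}{16\,\delta\,m}.
\]
\end{lemm}

\begin{proof}[Proof of achievability in Theorem~\ref{thm:main}]
Let $k\le|A|$ satisfy $\Delta_k>\eps$. Apply Lemma~\ref{lem:ach} to the padded space, where $m\ge|A|/k$. The resulting test is feasible for $b(\eps-\delta)$, so
\begin{equation}\label{eq:fail}
k^2\ge16\,\delta\,|A|\,b(\eps-\delta).
\end{equation}
Write $\ell=\ell^\eps(A|E)_\rho$. The claim \eqref{eq:lower} reads $\ell^2\ge4\delta|A|\,b(\eps-\delta)$. If $\ell<|A|$, it follows from \eqref{eq:fail} with $k=\ell+1\le2\ell$. If $\ell=|A|$, it follows from $4\delta\, b(\eps-\delta)\le4\delta(\eps-\delta)|A|\le|A|$.

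For $\ell=\ldiv^\eps<|A|$, use instead the divisor $k=r\ell\le q\ell$, where $r$ is a prime factor of $|A|/\ell$. This costs the additional term $\log(q/2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ach}]
If $k=1$, take $T=0$. Otherwise, define a map on the operators on $A$ by
\[
\Q_U(X):=U^\dagger\left(\omega_{A_1}\otimes\Tr_{A_1}[UXU^\dagger]\right)U-\Tr[X]\,\omega_A .
\]
It is a difference of two unital channels. The first is the orthogonal projection onto the operators $U^\dagger(\one_{A_1}\otimes X_C)U$, and the second is the orthogonal projection onto the multiples of $\one_A$. Hence $\Q_U$ is an orthogonal projection of rank $k^2-1$ whose range consists of traceless operators.

By invariance of the Haar measure, $\Ex_U\Q_U$ commutes with every unitary conjugation. By (iv), it is a scalar on the traceless operators, and taking its trace as a linear map shows that the scalar is $(k^2-1)/(m^2k^2-1)\le m^{-2}$. It vanishes on $\one_A$, so $\Ex_U\Q_U\le m^{-2}\,\mathrm{id}$. From now on $\Q_U$ acts on operators on $AE$, as the identity on $E$. For every such operator $Y$,
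\begin{equation}\label{eq:schur}
\Ex_U\|\Q_U(Y)\|_2^2=\langle Y,\Ex_U\Q_U(Y)\rangle\le m^{-2}\|Y\|_2^2 .
\end{equation}

Since $U\Q_U(\rho)U^\dagger=\omega_{A_1}\otimes(\Tr_{A_1}[U\rho U^\dagger]-\omega_C\otimes\rho_E)$, we have $\Delta_k(U)=\frac12\|\Q_U(\rho)\|_1$. Put
\[
W_U:=\sgn\Q_U(\rho),\qquad Z:=\tfrac12\,\Ex_U\,\Q_U(W_U).
\]
Unital channels contract the operator norm, so the Hermitian operator $Z$ has $\|Z\|_\infty\le1$. As $\Q_U$ is self-adjoint,
\begin{equation}\label{eq:mean}
\Tr[\rho Z]=\tfrac12\,\Ex_U\Tr[\Q_U(\rho)W_U]=\Delta_k .
\end{equation}

Next let $Y:=Z\tau^{1/2}$. Because $\tau^{1/2}$ acts only on $E$, we have $Y=\frac12\Ex_U\Q_U(W_U\tau^{1/2})$. Moreover, $\|W_U\tau^{1/2}\|_2^2\le\Tr\tau=mk$. The Cauchy--Schwarz inequality and \eqref{eq:schur} give
\[
\|Y\|_2^2=\tfrac12\,\Ex_U\langle\Q_U(Y),W_U\tau^{1/2}\rangle
\le\tfrac12\cdot\frac{\|Y\|_2}{m}\cdot\sqrt{mk},
\]
and therefore
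\begin{equation}\label{eq:second}
\Tr[\tau Z^2]=\|Y\|_2^2\le\frac{k}{4m}.
\end{equation}

Finally, $T:=(Z-\delta)_+$ is a test because $Z\le\one$. Every real $z$ satisfies $z-\delta\le(z-\delta)_+\le z^2/(4\delta)$, so
\[
Z-\delta\le T\le\frac{Z^2}{4\delta}.
\]
The two claims now follow from \eqref{eq:mean} and \eqref{eq:second}.
\end{proof}

\begin{remark}
The distribution of $U$ enters only through $\Ex_U\Q_U$. Any unitary $2$-design on $A_1C$ can therefore replace the Haar measure.
\end{remark}

\section{Proof of Converse Bound}\label{sec:conv}

A good test on the input produces a large decoupling error, whichever unitary is used.

\begin{lemm}\label{lem:conv}
Let $A=A_1C$ with $|A_1|=m$ and $|C|=k$. For every unitary $U$ on $A$, every test $T$ on $AE$, and every $\eta>0$,
\[
\frac{\Tr[\rho T]}{1+\eta}\le\Delta_k(U)+\frac{m}{\eta k}\Tr[\tau T].
\]
\end{lemm}

\begin{proof}[Proof of converse in Theorem~\ref{thm:main}]
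Let $k\le|A|$, and suppose that $\Delta_k(U)\le\eps$ for some $U$. This is the case whenever $\Delta_k\le\eps$. Apply Lemma~\ref{lem:conv} to the padded space, where $m\le2|A|/k$. Take $T$ optimal for $b(\eps+\delta)$ and $\eta=\delta/(2\eps+\delta)$. Then
\[
\eps+\frac\delta2=\frac{\eps+\delta}{1+\eta}\le\eps+\frac{2|A|}{\eta k^2}\,b(\eps+\delta),
\qquad\text{that is,}\qquad
k^2\le\frac{8\eps+4\delta}{\delta^2}\,|A|\,b(\eps+\delta).
\]
This proves \eqref{eq:upper} for $\ell^\eps$, for $\ldiv^\eps$, and for the best unitary.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Conjugating $\rho$ and $T$ by $U$ changes neither $\Tr[\rho T]$ nor $\Tr[\tau T]$, so we may assume $U=\one$. Put $S:=m\Tr_{A_1}T$. By (iii), applied on $A_1$,
\begin{equation}\label{eq:dom}
T\le\sum_jG_jTG_j^\dagger=\one_{A_1}\otimes S .
\end{equation}
The operator $P:=S(S+\eta)^{-1}$ is a test on $CE$, and $P\le S/\eta$. By (ii), the map $X\mapsto X(X+\eta)^{-1}=\one-\eta(X+\eta)^{-1}$ preserves the order of positive semidefinite operators. Using $0\le T\le\one$ and then \eqref{eq:dom}, we obtain
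\[
\frac{T}{1+\eta}\le T(T+\eta)^{-1}\le\one_{A_1}\otimes P .
\]
Take the expectation in $\rho$, and use (i) followed by $P\le S/\eta$:
\[
\frac{\Tr[\rho T]}{1+\eta}\le\Tr[\rho_{CE}P]
\le\Delta_k(\one)+\frac1\eta\Tr[(\omega_C\otimes\rho_E)S]
=\Delta_k(\one)+\frac{m}{\eta k}\Tr[\tau T].\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

The one-shot characterization of \cite{SGC24} follows from two explicit conversions of tests, $(Z-\delta)_+$ in one direction and $S(S+\eta)^{-1}$ in the other. The resulting bounds contain no spectral factor. Since the converse does not average over $U$, a unitary chosen with full knowledge of the state has the same second-order rate as a random one, under the assumption $V(A|E)_\rho>0$ of Proposition~\ref{prop:asym}. We have not tried to optimize the logarithmic terms, and we do not determine the third-order term.

\begin{thebibliography}{99}

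\bibitem{HOW07}
M.~Horodecki, J.~Oppenheim, and A.~Winter, ``Quantum state merging and negative information,'' \emph{Commun. Math. Phys.}, vol.~269, pp.~107--136, 2007.

\bibitem{DBWR14}
F.~Dupuis, M.~Berta, J.~Wullschleger, and R.~Renner, ``One-shot decoupling,'' \emph{Commun. Math. Phys.}, vol.~328, pp.~251--284, 2014.

\bibitem{SGC24}
Y.-C.~Shen, L.~Gao, and H.-C.~Cheng, ``Optimal second-order rates for quantum information decoupling,'' arXiv:2403.14338, 2024.

\bibitem{TH13}
M.~Tomamichel and M.~Hayashi, ``A hierarchy of information quantities for finite block length analysis of quantum tasks,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp.~7693--7710, 2013.

\bibitem{RT26}
B.~Regula and M.~Tomamichel, ``Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification,'' arXiv:2603.04493, 2026.

\bibitem{SGG26}
P.~Shteyner, R.~Gangwar, and G.~Gour, ``Exact $\chi^2$ identities for quantum decoupling and convex splitting,'' arXiv:2612.23159, 2026.

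\bibitem{Wil26}
M.~M.~Wilde, ``Convex splitting by binary quantum hypothesis testing,'' arXiv:2611.25496, 2026.

\bibitem{RC26}
B.~Regula and H.-C.~Cheng, ``Sharp one-shot bounds and optimal exponents of universal randomness extraction,'' arXiv:2611.33270, 2026.

\bibitem{BG14}
S.~Beigi and A.~Gohari, ``Quantum achievability proof via collision relative entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, pp.~7980--7986, 2014.

\bibitem{CDG24}
H.-C.~Cheng, F.~Dupuis, and L.~Gao, ``Joint state-channel decoupling and one-shot quantum coding theorem,'' arXiv:2409.15149, 2024.

\bibitem{Wat18}
J.~Watrous, \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\bibitem{Bha97}
R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{FH91}
W.~Fulton and J.~Harris, \emph{Representation Theory: A First Course}. Springer, 1991.

\bibitem{Li14}
K.~Li, ``Second-order asymptotics for quantum hypothesis testing,'' \emph{Ann. Statist.}, vol.~42, no.~1, pp.~171--189, 2014.

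\bibitem{CTT17}
C.~T.~Chubb, V.~Y.~F.~Tan, and M.~Tomamichel, ``Moderate deviation analysis for classical communication over quantum channels,'' \emph{Commun. Math. Phys.}, vol.~355, no.~3, pp.~1283--1315, 2017.

\end{thebibliography}

\end{document}
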